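\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Mg}{M_{g_T}}
\newcommand{\Lg}{L_{g_T}}
\newcommand{\rg}{\rho_{g_T}}
\newcommand{\Mt}{M_{\theta T}}
\newcommand{\erm}{\widetilde{\phi}^1_\ast}

\title{M-L2O Revisited: A Short Proof of Generalization\\ by Interpolation and Gradient Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning to Optimize (L2O) trains an update rule on sample problems. The M-L2O method of Yang et al.\ (2023) trains the rule so that a gradient step adapts it to a new task, and their main theorem bounds the test error after this step. Its proof uses fifteen lemmas and imports a convergence theorem for meta-learning and a stability theorem for empirical risk minimization. This paper gives a short, self-contained proof based on two observations. Landau's interpolation inequality supplies the required derivative estimates, so the unrolled optimizer never has to be differentiated step by step. Also, the meta-gradient is a descent direction for the ordinary training risk, so neither convexity nor smoothness of the meta-objective is needed. We recover the full theorem, with a smaller bound and under fewer assumptions.
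\end{abstract}

\section{Introduction}

In Learning to Optimize (L2O), a parameterized update rule, the \textbf{optimizer}, is trained to make fast progress on a family of problems, the \textbf{optimizees} \citep{andrychowicz}. Such a rule can fail when the test problems differ from the training problems. To address this, \citet{yang} proposed M-L2O, which trains the optimizer with the objective of Model-Agnostic Meta-Learning (MAML) \citep{finn17} and adapts it before testing.

Their Theorem~1 bounds the excess test risk of the adapted optimizer by a training error, a sampling error, and two terms that measure differences between tasks. The proof expands the Jacobian of $T$ unrolled steps as a sum of matrix products. It then compares these products factor by factor, once across optimizers and once across tasks. The training and sampling errors are taken from other papers.

We prove the theorem without the expansion and without the imported results. Our contributions are as follows.
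\begin{itemize}
\item We replace the analysis of the unrolled Jacobian by one scalar recursion and the inequality of \citet{landau}, whose proof takes two lines. This controls the gradient gap between tasks only up to a square root. That suffices, because the test risk grows at most quadratically away from its minimizer.
\item We replace the analysis of the MAML objective by one inner-product identity, which shows that the meta-gradient is aligned with the gradient of the training risk.
\item We obtain a stronger statement. It needs no bound on the Hessian gap between tasks and no special minimizer of the meta-objective, and it needs strong convexity only on a region containing the iterates and the training minimizers.
\end{itemize}

\section{Related Works}

\subsection{Learning to Optimize}

The only earlier proof of the theorem that we know is that of \citet{yang}. We keep their formulation and their division of the error into four terms, and our Lemma~\ref{lem:traj} merges their Lemmas~2 and~8. For unrolled gradient descent, \citet{bao} had obtained Lipschitz and smoothness constants with the same exponential growth. Other guarantees for L2O include the PAC-Bayesian bounds of \citet{sucker} and the out-of-distribution convergence rates of \citet{song}, which concern different settings.

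\subsection{Fast Adaptation}

\citet{finn19} and \citet{fallah20} established strong convexity and smoothness of the MAML objective for small inner steps. From these properties, \citet[Proposition~1]{fallah21} derived the training error bound that Yang et al.\ invoke. Closer to our argument, \citet{xu} used the gradient norm of the average task loss as a Lyapunov function for continuous-time MAML, and \citet{af} analyzed sharpness-aware minimization through the alignment of a perturbed gradient with the true one. Once alignment is known, our rate follows from the usual analysis of stochastic gradient descent under the Polyak--{\L}ojasiewicz inequality \citep{karimi}. For the sampling error, Yang et al.\ invoke \citet{shalev}. We instead bound the empirical gradient at the population minimizer, a standard step in M-estimation \citep[see, e.g.,][]{zhang}. Each of these steps is proved below.

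\section{Problem Formulation and Algorithm}

This section recalls the setting of \citet{yang}.

\subsection{L2O Problem Definition}

The indices $i=1,2,3$ denote the training, adaptation and testing tasks. Task $i$ has a sample loss $l_i(\theta;\xi)$ and a population loss $l_i(\theta)=\E_\xi l_i(\theta;\xi)$. An empirical loss is an average of the sample loss over a batch of size $N$. We write $\hat l_{i,t}$ for the empirical loss used at step $t<T$, and $\hat l_i=\hat l_{i,T}$ for the one on the evaluation batch $\xi_1,\dots,\xi_N$. As in \citet[Section~3.1]{yang}, samples are drawn independently and all runs start from one point $\theta_0$.\footnote{Their pseudocode also resets or warm-starts $\theta_0$ between epochs. The risks in their theorem and its proof are defined with a single common $\theta_0$, and we follow those definitions.}

An optimizer $m$ with weights $\phi\in\R^d$ produces the trajectory
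\begin{equation}\label{eq:unroll}
\theta^i_0(\phi)=\theta_0,\qquad
\theta^i_{t+1}(\phi)=\theta^i_t(\phi)+m\big(\nabla\hat l_{i,t}(\theta^i_t(\phi)),\phi\big).
\end{equation}
Its empirical and population risks after $T\ge1$ steps are
\[
\hat g^i_T=\hat l_i\circ\theta^i_T,\qquad g^i_T=l_i\circ\theta^i_T .
\]
Let $\erm$, $\phi^1_\ast$ and $\phi^3_\ast$ be minimizers over $\R^d$ of $\hat g^1_T$, $g^1_T$ and $g^3_T$, respectively. Note that $g^1_T$ and $\phi^1_\ast$ do not depend on the evaluation batch.

\subsection{M-L2O Algorithm}

Given an inner step size $\alpha$, M-L2O trains on the meta-objective
\[
\hat G^1_T(\phi)=\hat g^1_T\big(\phi-\alpha\nabla\hat g^1_T(\phi)\big).
\]
It makes $K$ updates and then one adaptation step on task~2:
\begin{equation}\label{eq:alg}
\phi_{k+1}=\phi_k-\beta_ku_k\quad(0\le k<K),\qquad
\psi=\phi_K-\alpha\nabla\hat g^2_T(\phi_K).
\end{equation}
The testing loss is $g^3_T(\psi)$. Yang et al.\ write $\widetilde\phi^1_{Mk}$ for $\phi_k$ and take $u_k=\nabla\hat G^1_T(\phi_k)$. We also allow a random $u_k$ that, given the samples and the past, has mean $\nabla\hat G^1_T(\phi_k)$ and second moment at most $4\Mg^2$, with $\Mg$ defined below. The symbol $\E$ without a subscript averages over this randomness, with the samples held fixed.

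\section{Generalization Theorem of M-L2O}

We now state the assumptions and the theorem, and compare them with the originals. The proofs are in the Appendix.

\subsection{Technical Assumptions and Definitions}

All norms are Euclidean norms or the induced operator norms.

\begin{assumption}\label{ass:convex}
For some constant $\mu>0$, almost surely $\nabla^2\hat g^1_T\succeq\mu I$ on a convex set $\Phi$ that contains $\erm$, $\phi^1_\ast$ and $\phi_0,\dots,\phi_K$.
\end{assumption}

Assumption~1 of Yang et al.\ gives this with $\Phi=\R^d$. Remark~\ref{rem:consistent} explains why we allow a smaller set.

\begin{assumption}\label{ass:lip}
Every population or empirical loss is $M$-Lipschitz, with $L$-Lipschitz gradient and $\rho$-Lipschitz Hessian. The rule $m$ is $M_{m1}$-Lipschitz in its first argument and $M_{m2}$-Lipschitz in its second. Each $\nabla^2\theta^i_T$ is $\rho_\theta$-Lipschitz. These six constants are positive.
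\end{assumption}

This is their Assumption~3. It covers the sample losses, since a batch may consist of $N$ copies of one sample.

\begin{assumption}\label{ass:gap}
For all $\theta$ and $0\le t\le T$, we have $\|\nabla\hat l_{1,t}(\theta)-\nabla\hat l_{2,t}(\theta)\|\le\Delta_{12}$.
\end{assumption}

This is the first half of their Assumption~4, with the batch index shown. The second half bounds the corresponding Hessian gap by $\widetilde\Delta_{12}$, and we do not use it. We define
\[
Q=1+M_{m1}L,\qquad \kappa=\frac{M_{m1}}{M_{m2}},\qquad
\Mt=M_{m2}\sum_{t=0}^{T-1}Q^t,\qquad \Mg=M\Mt .
\]
A \emph{composite} is a function $l\circ\theta^j_T$, where $l$ is any loss covered by Assumption~\ref{ass:lip} and $j\in\{1,2,3\}$. Let $\Lg$ and $\rg$ be the smallest Lipschitz constants valid for the gradients and the Hessians, respectively, of all composites, whatever the samples. Lemma~\ref{lem:const} shows that they are finite and that all composites are $\Mg$-Lipschitz.\footnote{The formula for $\Mt$ in Lemma~2 of Yang et al.\ leaves out one step of \eqref{eq:unroll} and vanishes at $T=1$. We restore that step, which does not change the order $\cO(Q^{T-1})$ stated in their theorem.} The notation $\cO(\cdot)$ hides factors that depend only on the six constants in Assumption~\ref{ass:lip}.

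\subsection{Main Theorem}

We first describe how the optimizer gradient changes between the training and adaptation tasks.

\begin{proposition}\label{prop:gap}
Under Assumptions~\ref{ass:lip} and~\ref{ass:gap}, at every $\phi$ we can write
\[
\nabla\hat g^1_T(\phi)-\nabla\hat g^2_T(\phi)=p+q,\qquad
\|p\|\le\Mt\Delta_{12},\qquad \|q\|^2\le8\kappa\Mg\Lg\Delta_{12}.
\]
\end{proposition}

Proposition~1 of Yang et al.\ gives a bound linear in $\Delta_{12}$ and $\widetilde\Delta_{12}$, whereas our bound on $\|q\|$ has order $\sqrt{\Delta_{12}}$. Nothing is lost in the theorem, because only $\|q\|^2$ enters the test error.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:convex}--\ref{ass:gap} hold, and let $\delta_{13}=\|\phi^1_\ast-\phi^3_\ast\|$. Run \eqref{eq:alg} with $K\ge1$ and
\begin{equation}\label{eq:steps}
0\le\alpha\le\frac{\mu}{8\rg\Mg},\qquad
\beta_k=\min\Big(\beta,\frac{8}{\mu(k+1)}\Big),\qquad 0<\beta\le\frac8\mu .
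\end{equation}
For every $\delta\in(0,1)$, with probability at least $1-\delta$ over the samples,
\begin{align*}
\E\big[g^3_T(\psi)-g^3_T(\phi^3_\ast)\big]
\le{}&46(1+\alpha\Lg)\frac{\Mg^2}{\mu^2}\sqrt{\frac{\Lg}{\beta K}}
+\frac{\Mg^2}{\mu\sqrt{\delta N}}\\
&+\Mg\delta_{13}+\Mg\alpha\,(\Mt+2\kappa\Lg)\Delta_{12}.
\end{align*}
Moreover, $\Mt,\Mg=\cO(Q^{T-1})$, $\Lg=\cO(Q^{2T-2})$ and $\rg=\cO(Q^{3T-3})$.
\end{theorem}

\begin{remark}[Comparison with the original theorem]
Theorem~1 of Yang et al.\ assumes \eqref{eq:steps} together with $\alpha\le1/(2L)$, and bounds the same quantity by
\begin{align*}
&\cO(1)(1+\alpha\Lg)\frac{\Mg^2}{\mu^2}
\sqrt{\frac{\Lg+\rg\alpha\Mg}{\beta K}+\frac{\Mg}{\beta\sqrt K}}
+\frac{2\sqrt2\,\Mg^2}{\mu\sqrt{\delta N}}\\
&\qquad+\Mg\delta_{13}
+\Mg\alpha\,\cO\big(TQ^{T-1}\widetilde\Delta_{12}+Q^{2T-1}\Delta_{12}\big),
\end{align*}
with $\Mg=\cO(Q^{T-1})$, $\Lg=\cO(TQ^{T-2}+Q^{2T-2})$ and $\rg=\cO(TQ^{2T-3}+Q^{3T-3})$. Their hypotheses imply ours, and our bound implies theirs term by term, since $\Mt+2\kappa\Lg=\cO(Q^{2T-2})$. This remains true for any larger choice of the three Lipschitz constants, because enlarging them narrows the range of $\alpha$ and increases the bound. \citet{fallah21} already noted that the summand $\Mg/(\beta\sqrt K)$ is unnecessary at an unconstrained minimizer. Finally, Lemmas~3, 4, 9 and~10 of Yang et al.\ use Lipschitz constants $L_{m1},L_{m2}$ for the derivatives of $m$, which their assumptions do not list. Our proof does not need them.
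\end{remark}

\begin{remark}[Consistency of the assumptions]\label{rem:consistent}
Read literally, the original hypotheses cannot all hold, for two reasons. A Lipschitz function is never strongly convex on all of $\R^d$, a conflict that \citet{xu} pointed out in earlier work on MAML. In addition, Assumption~2 of Yang et al.\ asks for a minimizer of $\hat G^1_T$ at which $\nabla\hat g^1_T\ne0$, and none exists under \eqref{eq:steps}. Our proof uses neither contradiction. We have localized strong convexity and dropped their Assumption~2, and the hypotheses of Theorem~\ref{thm:main} can be satisfied.
\end{remark}

\section{Conclusion and Discussion}

We have derived the generalization theorem for M-L2O from a scalar recursion, Landau's inequality, an alignment identity and a variance bound. The proof uses the mean training direction only through its alignment with $\nabla\hat g^1_T$. The same bound therefore holds for transfer learning, where $u_k=\nabla\hat g^1_T(\phi_k)$. A bound that separates the two methods may require several training tasks or larger inner steps, and we leave this question open.

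\begin{thebibliography}{99}\small

\bibitem[Andriushchenko and Flammarion(2022)]{af}
M.~Andriushchenko and N.~Flammarion. Towards understanding sharpness-aware minimization. \emph{ICML}, 2022. arXiv:2206.06232.

\bibitem[Andrychowicz et~al.(2016)]{andrychowicz}
M.~Andrychowicz et~al. Learning to learn by gradient descent by gradient descent. \emph{NeurIPS}, 2016.

\bibitem[Bao et~al.(2021)]{bao}
F.~Bao, G.~Wu, C.~Li, J.~Zhu, and B.~Zhang. Stability and generalization of bilevel programming in hyperparameter optimization. \emph{NeurIPS}, 2021. arXiv:2106.04188.

\bibitem[Fallah et~al.(2020)]{fallah20}
A.~Fallah, A.~Mokhtari, and A.~Ozdaglar. On the convergence theory of gradient-based model-agnostic meta-learning algorithms. \emph{AISTATS}, 2020. arXiv:1908.10400.

\bibitem[Fallah et~al.(2021)]{fallah21}
A.~Fallah, A.~Mokhtari, and A.~Ozdaglar. Generalization of model-agnostic meta-learning algorithms: Recurring and unseen tasks. \emph{NeurIPS}, 2021. arXiv:2102.03832.

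\bibitem[Finn et~al.(2017)]{finn17}
C.~Finn, P.~Abbeel, and S.~Levine. Model-agnostic meta-learning for fast adaptation of deep networks. \emph{ICML}, 2017.

\bibitem[Finn et~al.(2019)]{finn19}
C.~Finn, A.~Rajeswaran, S.~Kakade, and S.~Levine. Online meta-learning. \emph{ICML}, 2019.

\bibitem[Karimi et~al.(2016)]{karimi}
H.~Karimi, J.~Nutini, and M.~Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak--{\L}ojasiewicz condition. \emph{ECML PKDD}, 2016.

\bibitem[Landau(1913)]{landau}
E.~Landau. Einige Ungleichungen f\"ur zweimal differentiierbare Funktionen. \emph{Proc.\ London Math.\ Soc.}, 13:43--49, 1913.

\bibitem[Shalev-Shwartz et~al.(2010)]{shalev}
S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan. Learnability, stability and uniform convergence. \emph{JMLR}, 11, 2010.

\bibitem[Song et~al.(2024)]{song}
Q.~Song, W.~Lin, J.~Wang, and H.~Xu. Towards robust learning to optimize with theoretical guarantees. \emph{CVPR}, 2024.

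\bibitem[Sucker and Ochs(2022)]{sucker}
M.~Sucker and P.~Ochs. PAC-Bayesian learning of optimization algorithms. arXiv:2210.11113, 2022.

\bibitem[Xu et~al.(2020)]{xu}
R.~Xu, L.~Chen, and A.~Karbasi. Meta learning in the continuous time limit. arXiv:2006.10921, 2020.

\bibitem[Yang et~al.(2023)]{yang}
J.~Yang, X.~Chen, T.~Chen, Z.~Wang, and Y.~Liang. M-L2O: Towards generalizable learning-to-optimize by test-time fast self-adaptation. \emph{ICLR}, 2023. arXiv:2303.00039.

\bibitem[Zhang et~al.(2013)]{zhang}
Y.~Zhang, J.~Duchi, and M.~Wainwright. Communication-efficient algorithms for statistical optimization. \emph{JMLR}, 14, 2013.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Supporting Lemmas and Proposition~\ref{prop:gap}}

\begin{lemma}[Landau]\label{lem:landau}
Let $F$ be a differentiable map from $\R^d$ to a finite-dimensional normed space. If $\|F\|\le A$ everywhere and $\nabla F$ is $B$-Lipschitz, then $\|\nabla F\|^2\le4AB$ everywhere.
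\end{lemma}

\begin{proof}
For a unit vector $w$ and $h>0$, Taylor's formula gives
\[
h\|\nabla F(x)w\|\le\|F(x+hw)-F(x)\|+\tfrac12Bh^2\le2A+\tfrac12Bh^2 .
\]
Divide by $h$ and use $\inf_{h>0}(2A/h+Bh/2)=2\sqrt{AB}$.
\end{proof}

\begin{lemma}\label{lem:traj}
Let Assumptions~\ref{ass:lip} and~\ref{ass:gap} hold, and put $\Delta_{ii}=0$. If $i=j$ or $(i,j)=(1,2)$, then
\[
\|\theta^i_T(\phi)-\theta^j_T(\phi')\|\le\Mt\big(\|\phi-\phi'\|+\kappa\Delta_{ij}\big).
\]
\end{lemma}

\begin{proof}
Let $d_t=\|\theta^i_t(\phi)-\theta^j_t(\phi')\|$. By \eqref{eq:unroll},
\[
d_{t+1}\le d_t+M_{m1}(Ld_t+\Delta_{ij})+M_{m2}\|\phi-\phi'\|
=Qd_t+M_{m2}\big(\|\phi-\phi'\|+\kappa\Delta_{ij}\big).
\]
Iterating from $d_0=0$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:const}
Under Assumption~\ref{ass:lip}, every composite is $\Mg$-Lipschitz, and the constants have the orders stated in Theorem~\ref{thm:main}. If Assumption~\ref{ass:convex} and \eqref{eq:steps} also hold, then $\mu\le\Lg$ and $\alpha\Lg\le\frac12$.
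\end{lemma}

\begin{proof}
Consider a composite $l\circ\theta$, where $\theta=\theta^j_T$. Lemma~\ref{lem:traj} with $i=j$ gives $\|\nabla\theta\|\le\Mt$, so $\|\nabla(l\circ\theta)\|\le\Mg$. Lemma~\ref{lem:landau} with $F=\nabla\theta$ gives $\|\nabla^2\theta\|\le L_{\theta T}:=2\sqrt{\Mt\rho_\theta}$. By the chain rule,
\[
\nabla^2(l\circ\theta)[w,w']=\nabla^2l(\theta)[\nabla\theta\,w,\nabla\theta\,w']
+\big\langle\nabla l(\theta),\nabla^2\theta[w,w']\big\rangle .
\]
Varying one factor at a time shows that, for unit vectors $w,w'$, the two summands have Lipschitz constants $\rho\Mt^3+2L\Mt L_{\theta T}$ and $L\Mt L_{\theta T}+M\rho_\theta$. Hence
\[
\rg\le\rho\Mt^3+3L\Mt L_{\theta T}+M\rho_\theta,\qquad \Lg^2\le4\Mg\rg,
\]
where the second inequality is Lemma~\ref{lem:landau} with $F=\nabla(l\circ\theta)$. Since $Q>1$, we have $\Mt,\Mg=\cO(Q^{T-1})$. The two inequalities then give $\rg=\cO(Q^{3T-3})$ and $\Lg=\cO(Q^{2T-2})$.\footnote{These orders are unchanged if $\rho_\theta$ is allowed to grow like $Q^{3T}$.}

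Finally, Assumption~\ref{ass:convex} gives $0<\mu\le\Lg$, so $\alpha\Lg\le\Lg^2/(8\rg\Mg)\le\frac12$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Let $p$ and $q$ be the gradients at $\phi$ of the two brackets in
\[
\hat g^1_T-\hat g^2_T=\big[(\hat l_1-\hat l_2)\circ\theta^2_T\big]
+\big[\hat l_1\circ\theta^1_T-\hat l_1\circ\theta^2_T\big].
\]
Assumption~\ref{ass:gap} and Lemma~\ref{lem:traj} give $\|p\|\le\Mt\Delta_{12}$. By Lemma~\ref{lem:traj}, the second bracket has absolute value at most $\kappa\Mg\Delta_{12}$ everywhere. It is a difference of two composites, so its gradient is $2\Lg$-Lipschitz. Lemma~\ref{lem:landau} gives $\|q\|^2\le8\kappa\Mg\Lg\Delta_{12}$.
\end{proof}

From here on we write $f=\hat g^1_T$. By Assumption~\ref{ass:convex}, $f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac\mu2\|y-x\|^2$ for $x,y\in\Phi$. Take first $x=\erm$, where $\nabla f$ vanishes, and then $y=\erm$, completing the square. This gives
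\begin{equation}\label{eq:sc}
\frac\mu2\|\phi-\erm\|^2\le f(\phi)-f(\erm)\le\frac1{2\mu}\|\nabla f(\phi)\|^2
\qquad(\phi\in\Phi).
\end{equation}

\begin{lemma}\label{lem:train}
Under the hypotheses of Theorem~\ref{thm:main},
\[
\E\|\phi_K-\erm\|\le46\,\frac{\Mg}{\mu^2}\sqrt{\frac{\Lg}{\beta K}} .
\]
\end{lemma}

\begin{proof}
Fix $\phi$ and let $v=\nabla f(\phi)$. Then $\nabla\hat G^1_T(\phi)=(I-\alpha\nabla^2f(\phi))\nabla f(\phi-\alpha v)$. Since $\alpha\Lg\le\frac12$, this vector has norm at most $\frac32\Mg$, so $\E\|u_k\|^2\le4\Mg^2$ holds for exact gradients too. For the same reason, $a=\alpha\nabla^2f(\phi)v$ and $b=v-\nabla f(\phi-\alpha v)$ have norm at most $\frac12\|v\|$. Therefore
\begin{equation}\label{eq:align}
\langle v,\nabla\hat G^1_T(\phi)\rangle=\langle v-a,v-b\rangle
=\tfrac12\big(\|v-a-b\|^2+\|v\|^2-\|a\|^2-\|b\|^2\big)\ge\tfrac14\|v\|^2 .
\end{equation}
With $e_k=\E f(\phi_k)-f(\erm)\ge0$, we obtain
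\begin{equation}\label{eq:rec}
e_{k+1}\overset{(i)}\le e_k-\beta_k\E\langle\nabla f(\phi_k),\nabla\hat G^1_T(\phi_k)\rangle+2\Lg\Mg^2\beta_k^2
\overset{(ii)}\le\Big(1-\frac{\mu\beta_k}2\Big)e_k+2\Lg\Mg^2\beta_k^2,
\end{equation}
where $(i)$ uses the $\Lg$-smoothness of $f$ and the two moments of $u_k$, and $(ii)$ uses \eqref{eq:align} and \eqref{eq:sc}.

We claim that $ke_k\le C:=1024\Lg\Mg^2/(\mu^3\beta)$ for $1\le k\le K$. Suppose first that $k\le8/(\mu\beta)$, which includes $k=1$. By \eqref{eq:sc}, $e_k\le\Mg^2/(2\mu)$, so $ke_k\le4\Mg^2/(\mu^2\beta)\le C$, because $\mu\le\Lg$. Now suppose that the claim holds for some $k\ge1$ with $k+1>8/(\mu\beta)$. Then $\beta_k=8/(\mu(k+1))$, and \eqref{eq:rec} with $\mu\beta\le8$ gives
\[
(k+1)e_{k+1}\le(k-3)e_k+\frac{128\Lg\Mg^2}{\mu^2(k+1)}\le(k-1)\frac Ck+\frac Ck=C .
\]
This proves the claim. By \eqref{eq:sc} and Jensen's inequality, $\E\|\phi_K-\erm\|\le\sqrt{2C/(\mu K)}$, and $\sqrt{2048}<46$.
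\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We first bound the sampling error. Condition on $\theta_0$ and on the batches used in \eqref{eq:unroll}, which fixes $\theta^1_T$ and $\phi^1_\ast$. Then $\nabla f(\phi^1_\ast)$ is the average of the $N$ independent vectors $\nabla_\phi l_1(\theta^1_T(\phi);\xi_j)|_{\phi=\phi^1_\ast}$. Each has norm at most $\Mg$ and, by dominated convergence, mean $\nabla g^1_T(\phi^1_\ast)=0$. Thus $\E_\xi\|\nabla f(\phi^1_\ast)\|^2\le\Mg^2/N$. By \eqref{eq:sc} and Markov's inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq:stat}
\|\erm-\phi^1_\ast\|\le\frac{\|\nabla f(\phi^1_\ast)\|}{\mu}\le\frac{\Mg}{\mu\sqrt{\delta N}} .
\end{equation}

Next, take $p$ and $q$ from Proposition~\ref{prop:gap} at $\phi_K$, so that $\psi=\phi_K-\alpha\nabla f(\phi_K)+\alpha p+\alpha q$. We compare $\psi$ with the shifted minimizer $\phi^3_\ast+\alpha q$:
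\begin{align*}
g^3_T(\psi)-g^3_T(\phi^3_\ast)
&=\big[g^3_T(\psi)-g^3_T(\phi^3_\ast+\alpha q)\big]
+\big[g^3_T(\phi^3_\ast+\alpha q)-g^3_T(\phi^3_\ast)\big]\\
&\overset{(i)}\le\Mg\big\|\phi_K-\alpha\nabla f(\phi_K)+\alpha p-\phi^3_\ast\big\|
+\tfrac12\Lg\alpha^2\|q\|^2\\
&\overset{(ii)}\le\Mg\Big((1+\alpha\Lg)\|\phi_K-\erm\|+\|\erm-\phi^1_\ast\|+\delta_{13}\Big)
+\alpha\Big(\Mg\|p\|+\tfrac14\|q\|^2\Big),
\end{align*}
where $(i)$ holds because $g^3_T$ is $\Mg$-Lipschitz and $\Lg$-smooth with $\nabla g^3_T(\phi^3_\ast)=0$, and $(ii)$ uses the triangle inequality, $\|\nabla f(\phi_K)\|\le\Lg\|\phi_K-\erm\|$ and $\alpha\Lg\le\frac12$.

By Proposition~\ref{prop:gap}, the last term is at most $\Mg\alpha(\Mt+2\kappa\Lg)\Delta_{12}$. Taking $\E$ and inserting Lemma~\ref{lem:train} and \eqref{eq:stat} gives the stated bound. The orders of the constants were proved in Lemma~\ref{lem:const}. \qed

\subsection{Proof of Remark~\ref{rem:consistent}}

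A strongly convex function on $\R^d$ grows at least quadratically, so it is not Lipschitz. By \eqref{eq:align}, every stationary point of $\hat G^1_T$ is a stationary point of $f$, which rules out Assumption~2 of Yang et al.

To see that our hypotheses can hold, take $\theta,\phi\in\R$, $\theta_0=0$ and $m(z,\phi)=\phi/T$, so that $\theta^i_T(\phi)=\phi$. Let $l_i(\theta;\xi)=\sqrt{1+(\theta-\xi)^2}$, where the three tasks draw $\xi$ from any three distributions on $[0,1]$. Assumption~\ref{ass:lip} holds with all six constants equal to $1$, and Assumption~\ref{ass:gap} holds with $\Delta_{12}=2$. The set $\Phi=[0,1]$ contains all the minimizers, and $\frac13\le f''\le1$ on it. Choose $\mu=\frac13$, step sizes satisfying \eqref{eq:steps} with $\beta\le1$, exact gradients, and $\phi_0\in\Phi$. By the mean value theorem and $\alpha\Lg\le\frac12$, we have $(\hat G^1_T)'(\phi)=c(\phi)(\phi-\erm)$ with $c(\phi)\in[0,1]$. Each $\phi_{k+1}$ therefore lies between $\phi_k$ and $\erm$, and Assumption~\ref{ass:convex} holds. \qed

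\end{document}
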